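\documentclass[notitlepage,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbf{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\real}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title{The Memory of the Posterior for a Diffusion\\ with a Change Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The drift of a diffusion changes at an unobservable exponential time, by an unobservable amount whose prior has support $\Theta$. We ask how much of the data is retained by the posterior law of the current drift. For Brownian and geometric Brownian motion the answer is a dichotomy. If $\sum_{u\in\Theta}(1+u^2)^{-1}=\infty$, as for every prior with a density, the posterior at a single time determines the entire observed path. If the series converges, then given the posterior, the path up to any earlier time has a law absolutely continuous with respect to Wiener measure. The first statement holds under any impulse control, when the drift is affine in the parameter and the signal-to-noise ratio is bounded above and away from zero. We apply it to the finite-horizon sale of a stock whose drift turns from positive to negative, with $\Theta$ compact and infinite. Until it first becomes optimal to sell, every statistic from which an optimal rule can be run determines the whole price history.
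\end{abstract}

\section{Introduction}

An investor holds a stock whose upward trend will reverse at an unknown date and by an unknown amount. She has priors for both, and she sees only prices. How much of the price history must she keep in order to sell at the best time? If only the amount were unknown, the return since the change would be enough, whatever the prior; see \cite{EV16} Ekstr\"om and Vaicenavicius (2016). If only the date were unknown, one posterior probability would be enough; see \cite{EL13} Ekstr\"om and Lindberg (2013). What does she need when neither is known?

In control theory this is the question of finding a sufficient statistic. When the new drift has $m$ possible values, \cite{AKL} Abbas-Turki, Karatzas and Li (2014) reduce the impulse control of such a diffusion to a fully observed problem in dimension $2m+2$. Their statistic consists of the state, the likelihood ratios and certain integrals of these ratios. It serves for all reward functions, and it carries the posterior law of the current drift. Their work leaves open what becomes of this reduction for a general prior, and whether a given problem could be solved with less.

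Unknown post-change parameters have long been studied in sequential detection, whose classical theory is in \cite{Shi} Shiryaev (1978). Asymptotic results for a normal prior are in \cite{Bei} Beibel (1997), finitely many levels are treated in \cite{EV17} Ekstr\"om and Vaicenavicius (2017), and the Poisson case in \cite{BDK} Bayraktar, Dayanik and Karatzas (2006). A general prior is understood to lead to an infinite-dimensional state. For other models, smooth finite-dimensional filters were ruled out by \cite{HMS} Hazewinkel, Marcus and Sussmann (1983) and \cite{CM} Chaleyat-Maurel and Michel (1984). Such results do not say whether the posterior discards any information. For finite experiments, a case in which no reduction is possible is pointed out by \cite{dH} de Heide (2026).

This paper shows that, for the usual priors, the posterior discards nothing, and it locates the threshold at which this stops being true. Let $\Theta$ be the support of the prior of the change, and consider the condition
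\begin{equation}\label{M}
\sum_{u\in\Theta}\frac{1}{1+u^2}=\infty .
\end{equation}
It holds whenever $\Theta$ has a finite accumulation point. We prove three results.

\smallskip
\noindent(i) Under (\ref{M}), the posterior law of the current drift at time $t$ determines the observed path on $[0,t]$ (Theorem \ref{thm recall}). The impulse control is arbitrary. The drift is affine in the parameter, and the signal-to-noise ratio may depend on the state if it stays between two positive constants.

\smallskip
\noindent(ii) If (\ref{M}) fails and the signal-to-noise ratio is constant, the law of the posterior at time $t$ depends continuously in total variation on the path up to any time $s<t$. Given the posterior, that part of the path has a law absolutely continuous with respect to Wiener measure (Theorem \ref{thm forget}). Thus with levels $j^\alpha$, $j=1,2,\dots$, where $\alpha>0$, the path is remembered if and only if $\alpha\le1/2$.

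\smallskip
\noindent(iii) Consider the investor's problem on a finite horizon, with a positive initial drift and a compact set of negative new drifts. Before the first optimal selling time, any statistic from which an optimal rule can be run determines the posterior. If $\Theta$ is infinite, it therefore determines the whole history (Theorem \ref{thm sell}). The same holds for quickest detection on a finite horizon, with a compact set of changes of one sign. No regularity beyond measurability is required of the statistic.

\smallskip
The proof of (i) combines the Blaschke condition, as in M\"untz's theorem, with an argument familiar from inverse potential theory: unique continuation outside two sources, and the maximum principle between them (see \cite{Isa} Isakov (1990)). The resulting lemma is close to the identifiability of Gaussian mixtures along smooth curves in \cite{BK} Bruni and Koch (1985), but our curves are Brownian paths.

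Statement (ii) is a property of strong Feller type, for a possibly infinite system driven multiplicatively by one Brownian motion. For linear equations with additive noise, this property is tied to null controllability and to the moment method; see \cite{FR} Fattorini and Russell (1971), \cite{DZ} Da Prato and Zabczyk (1992) and \cite{LX} Liu and Xiang (2026). For multiplicative or nonlinear equations with finitely many noises, \cite{Oco} Ocone (1988) and \cite{HM} Hairer and Mattingly (2011) obtain densities of finite-dimensional projections, and the latter an asymptotic strong Feller property. We need an exact coupling of all coordinates in finite time. It alternates dissipation and control, in the manner of \cite{LR} Lebeau and Robbiano (1995). The main estimate bounds the Malliavin matrix of $N$ coordinates from below by $e^{-CN}$, with no separation between the levels.

Section \ref{sec model} describes the model and the posterior. Section \ref{sec main} proves (i) and (ii), and Section \ref{sec gbm} proves (iii). Section \ref{sec disc} gives two extensions and states what remains open.

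\section{Problem formulation}\label{sec model}

Section \ref{sec 21} constructs the controlled diffusion by a change of measure, following \cite{AKL}. Section \ref{sec 22} computes the posterior and states the question.

\subsection{The diffusion with a change point}\label{sec 21}

Under a reference probability $\prob^0$, let $Y$ be a standard Brownian motion, $\rho$ an exponential time of rate $\lambda>0$, and $U$ a real random variable with law $\nu$, the three being independent. We assume $\nu(\{0\})=0$ and write $\Theta$ for the closed support of $\nu$. The hidden parameter is $\theta(t)=U\mathbf 1_{\{\rho\le t\}}$. We fix a horizon $T<\infty$, and denote by $\F$ the completed filtration of $Y$.

An impulse control is a finite family of $\F$-stopping times $\tau_i$ with $\F(\tau_i)$-measurable marks $\zeta_i$. The controlled state solves
\begin{equation}\label{sde}
X(t)=x_0+\int_0^t b_0(s,X(s))\,ds+\int_0^t\sigma(s,X(s))\,dY(s)+\sum_{\tau_i\le t}\gamma(X(\tau_i-),\zeta_i).
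\end{equation}
A further measurable coefficient $b_1$ describes the effect of the change.

\begin{assumption}\label{ass 1}
Equation (\ref{sde}) has a unique strong solution, which stays in an interval where $\sigma>0$. The signal-to-noise ratio $\beta(t):=b_1(t,X(t))/\sigma(t,X(t))$ lies between two positive constants.
\end{assumption}

The process $Y$ can be recovered from the continuous part of $X$, so $\F$ is the observation filtration. Put
\[
A(t)=\int_0^t\beta(s)\,dY(s),\qquad L(t;u)=\exp\Big\{uA(t)-\frac{u^2}{2}\langle A\rangle(t)\Big\}.
\]
The physical measure $\prob$ has density $L(T;U)/L(\rho\wedge T;U)$ with respect to $\prob^0$. Under $\prob$ the pair $(\rho,U)$ keeps its law, and $W=Y-\int_0^\cdot\theta\beta\,ds$ is a Brownian motion. Between interventions,
\[
dX=(b_0+\theta b_1)(t,X)\,dt+\sigma(t,X)\,dW .
\]
A constant signal-to-noise ratio can be absorbed into $U$, and we refer to this case as $\beta\equiv1$. It includes Brownian motion with a change of drift, and geometric Brownian motion with a change of growth rate.

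\subsection{The posterior as a statistic}\label{sec 22}

Define the odds
\begin{equation}\label{Phi}
\Phi(t;u)=\int_0^t\lambda e^{\lambda(t-s)}\frac{L(t;u)}{L(s;u)}\,ds .
\end{equation}
Up to the factor $e^{\lambda t}$, this is the product of the two processes that \cite{AKL} attach to the level $u$. The integral $\int\Phi(t;u)\nu(du)$ has finite $\prob^0$-expectation, and the Bayes rule gives
\[
\Pi(t)(du):=\prob(\theta(t)\in du\mid\F(t))=\frac{\delta_0(du)+\Phi(t;u)\,\nu(du)}{1+\int\Phi(t;u')\,\nu(du')}.
\]
Since $\Phi(t;\cdot)$ is continuous, $\Pi(t)$ and the restriction of $\Phi(t;\cdot)$ to $\Theta$ determine each other.

A \emph{statistic} at time $t$ is an $\F(t)$-measurable random variable $\xi$ with values in a standard Borel space. It \emph{determines the path} if $Y|_{[0,t]}$ is almost surely a Borel function of $\xi$. It then also determines $X|_{[0,t]}$ and all past interventions. The notion is the same under $\prob$ and $\prob^0$.

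When $\beta\equiv1$, formula (\ref{Phi}) makes sense for every path in $C_0[0,t]$, the space of continuous functions vanishing at $0$. With
\[
e(u;s,x):=\exp\{ux-u^2s/2\},
\]
we then have the flow property
\begin{equation}\label{flow}
\begin{split}
\Phi(t+r;u)={}&\Phi(t;u)\,e^{\lambda r}\,e\big(u;r,Y(t+r)-Y(t)\big)\\
&+\int_0^r\lambda e^{\lambda s}\,e\big(u;s,Y(t+r)-Y(t+r-s)\big)\,ds .
\end{split}
\end{equation}

\section{What the posterior remembers}\label{sec main}

Section \ref{sec 31} treats the case where (\ref{M}) holds. For the opposite case, Section \ref{sec 32} proves an estimate for finitely many levels, and Section \ref{sec 33} iterates it.

\subsection{Recovering the path}\label{sec 31}

A \emph{weighted arc} is a triple $(\ell,B,m)$, where $\ell>0$, the function $B:[0,\ell]\to\re$ is continuous, and $m:[0,\ell]\to(0,\infty)$ is bounded and measurable. Its \emph{transform} is the entire function
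\[
F(u)=\int_0^\ell e(u;r,B(r))\,m(r)\,dr .
\]
In the next two lemmas we compare two arcs $(\ell_i,B_i,m_i)$ with transforms $F_i$, and $H$ is a common bound for $|B_1|$ and $|B_2|$.

\begin{lemma}\label{lem muntz}
If (\ref{M}) holds and $F_1=F_2$ on $\Theta$, then $F_1\equiv F_2$.
\end{lemma}
\begin{proof}
This is clear if $\Theta$ has a finite accumulation point. Otherwise, after a reflection if necessary, the sum of $u^{-2}$ over $\Theta\cap(1,\infty)$ diverges. For $\real u>0$ and $\real u^2>0$ we have $|F_i(u)|\le\|m_i\|_{L^1}e^{H\real u}$. Hence $z\mapsto e^{-H\sqrt z}(F_1-F_2)(\sqrt z)$ is bounded and holomorphic on $\{\real z>0\}$. Its zeros $u^2$ violate the Blaschke condition, so it vanishes identically.
\end{proof}

\begin{lemma}\label{lem lens}
If $F_1\equiv F_2$, then $\ell_1=\ell_2$, $B_1=B_2$, and $m_1=m_2$ almost everywhere.
\end{lemma}
\begin{proof}
Let $\ell=\ell_1\vee\ell_2$. Extend $B_i$ to $[0,\ell]$ by a constant and $m_i$ by zero. Put $\mu_i(dr,dx)=m_i(r)\,dr\,\delta_{B_i(r)}(dx)$ and $\mu=\mu_1-\mu_2$. With $p$ the Gaussian kernel, set
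\[
w(s,x)=\int_{[0,s)\times\re}p(s-r,x-x')\,\mu(dr,dx'),\qquad 0\le s\le\ell .
\]
Since $p(s-r,\cdot)\le(s-r)^{-1/2}$, the function $w$ is continuous and $w(0,\cdot)=0$. It satisfies $w_s-\frac12w_{xx}=\mu$ in distributions. For complex $u$, the identity $F_1(u)=F_2(u)$ gives
\[
\int e^{ux}w(s,x)\,dx=\int_{r<s}e^{ux+u^2(s-r)/2}\,d\mu=-\int_{r>s}e^{ux-u^2(r-s)/2}\,d\mu .
\]
Use the first integral when $\real u^2\le0$ and the second when $\real u^2\ge0$. The left side is then bounded by $\|\mu\|e^{H|\real u|}$ in the whole plane. By the Paley--Wiener--Schwartz theorem, $w(s,\cdot)$ vanishes outside $[-H,H]$.

Away from the two graphs, $w$ solves the heat equation and is therefore analytic in $x$. So for $0<s<\ell$ it vanishes for $x\ge\max_iB_i(s)$ and for $x\le\min_iB_i(s)$. Thus on $[0,\ell)\times\re$ the function $w$ vanishes outside the open set
\[
O=\{(s,x):0<s<\ell,\ \min_iB_i(s)<x<\max_iB_i(s)\},
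\]
and solves the heat equation in $O$. Let $\ell'<\ell$ and $\varepsilon>0$. A positive maximum of $w-\varepsilon s$ over $[0,\ell']\times[-H,H]$ would be attained in $O$. There $w_s\ge\varepsilon$ and $w_{xx}\le0$, which is impossible. Hence $w\le0$, and likewise $w\ge0$.

It follows that $\mu_1=\mu_2$. Comparing time marginals gives $m_1=m_2$ almost everywhere and $\ell_1=\ell_2$. Comparing supports gives $B_1=B_2$.
\end{proof}

The odds are the transform of the observed path, run backwards in the clock $\langle A\rangle$. This gives the first main result.

\begin{theorem}\label{thm recall}
Suppose that Assumption \ref{ass 1} and (\ref{M}) hold. For every impulse control and every $t\in(0,T]$, the posterior $\Pi(t)$ determines the path. If $\beta\equiv1$, the map $Y|_{[0,t]}\mapsto\Phi(t;\cdot)|_\Theta$ is one-to-one on all of $C_0[0,t]$.
\end{theorem}
\begin{proof}
The map $s\mapsto r=\langle A\rangle(t)-\langle A\rangle(s)$ is bi-Lipschitz. Let $s(r)$ be its inverse. Changing variables in (\ref{Phi}) shows that $\Phi(t;\cdot)$ is the transform of the arc
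\[
\ell=\langle A\rangle(t),\qquad B(r)=A(t)-A(s(r)),\qquad m(r)=\frac{\lambda e^{\lambda(t-s(r))}}{\beta^2(s(r))}.
\]
By Lemmas \ref{lem muntz} and \ref{lem lens}, its values on $\Theta$ determine this arc. Since $\int_0^rm=e^{\lambda(t-s(r))}-1$, the arc determines $s(\cdot)$, and hence $\langle A\rangle$ on $[0,t]$. It also determines $A(s(r))=B(\ell)-B(r)$.

So $(A,\langle A\rangle)|_{[0,t]}\mapsto\Phi(t;\cdot)|_\Theta$ is one-to-one on the Borel set of pairs of continuous functions that start at zero and whose second member has slopes within the bounds for $\beta^2$. Its inverse is Borel by the Lusin--Souslin theorem (\cite{Kec} Kechris (1995)). Finally, $\beta=(d\langle A\rangle/ds)^{1/2}$ almost everywhere and $Y=\int_0^\cdot\beta^{-1}dA$. When $\beta\equiv1$ we have $A=Y$, and no null set is involved.
\end{proof}

\subsection{An estimate for finitely many levels}\label{sec 32}

In this subsection $C$ and $c$ denote positive absolute constants, which may change from line to line. Fix integers $1\le n\le N$, put $R=\sqrt N$, and let $u_1,\dots,u_n$ be distinct nonzero points of $[-R,R]$. They may be arbitrarily close to each other, so we work with divided differences $f[u_1,\dots,u_j]$. For a unit vector $a\in\re^n$ define
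\[
Q_j(s,x)=R^{j-1}\,e(\,\cdot\,;s,x)[u_1,\dots,u_j],\qquad Q=\sum_{j=1}^na_jQ_j .
\]
The function $Q$ is entire and satisfies $Q_s+\frac12Q_{xx}=0$. Cauchy's formula on the circle $|u|=2R$ gives $|Q_j(s,x)|\le2\exp\{2R|x|+2N|s|\}$. In the same way, every partial derivative of order at most two satisfies
\begin{equation}\label{upper}
|\partial Q(s,x)|\le e^{CN+2R|x|}\qquad\text{for complex }|s|\le3\text{ and real }x .
\end{equation}
We first bound $Q$ from below on the line $x=0$, and then on a Brownian graph. Put $g_0(s)=Q(s,0)$ and $g_1(s)=Q_x(s,0)$.

\begin{lemma}\label{lem line}
We have $\int_{1/4}^{3/4}(g_0^2+g_1^2)\,ds\ge e^{-CN}$.
\end{lemma}
\begin{proof}
Denote the integral by $\varepsilon^2$. By (\ref{upper}), $g_i$ and $g_i'$ are bounded by $e^{CN}$ on $|s|\le3$. Hence $|g_i|\le e^{CN}\varepsilon^{2/3}$ on $[\frac14,\frac34]$. Apply the two-constants theorem (\cite{Ran} Ransford (1995)) in the disc $|s|<3$ slit along this segment. It gives an absolute $\alpha>0$ with $|g_i|\le e^{CN}\varepsilon^\alpha$ on $|s|\le1$.

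The equation for $Q$ gives $\partial_x^{2k+i}Q(0,0)=(-2)^kg_i^{(k)}(0)$ for $i=0,1$. Since $2^kk!\le N^k$ when $2k<N$, Cauchy's estimates yield
\begin{equation}\label{jets}
R^{-k}|\partial_x^kQ(0,0)|\le e^{CN}\varepsilon^\alpha,\qquad 0\le k<N .
\end{equation}
Consider the functional $\Lambda(f)=\sum_ja_jR^{j-1}f[u_1,\dots,u_j]$. It satisfies $\Lambda(u^k)=\partial_x^kQ(0,0)$. It also satisfies $\Lambda(\pi_j)=a_j$, where $\pi_j(u)=\prod_{i<j}\big((u-u_i)/R\big)$. As a polynomial in $u/R$, $\pi_j$ has degree less than $N$, and the absolute values of its coefficients sum to at most $2^N$. So (\ref{jets}) gives $N^{-1/2}\le\max_j|a_j|\le2^Ne^{CN}\varepsilon^\alpha$, and the claim follows.
\end{proof}

Let $1/\eta$ be a positive integer. Call a path $B\in C_0[0,1]$ \emph{rough} if

\smallskip
\noindent(a) $|B(s)-B(s')|\le R|s-s'|^{2/5}$ for all $s,s'\in[0,1]$;

\noindent(b) for every $s\in[0,1]$ there is $s'\in[0,1]$ with $|s-s'|\le\eta^2$ and $|B(s)-B(s')|\ge\eta^{6/5}$.

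\smallskip
The first step of the next proof is a pathwise form of the lemma of \cite{Nor} Norris (1986), as in \cite{HP} Hairer and Pillai (2013). The second uses Holmgren's series for the sideways heat equation, as do \cite{MRR} Martin, Rosier and Rouchon (2014).

\begin{lemma}\label{lem graph}
There is an absolute constant $C_1$ with the following property. If $\eta\le e^{-C_1N}$ and $B$ is rough, then $\max_{s\in[0,1]}|Q(s,B(s))|>\eta^{8/5}$ for every unit vector $a$.
\end{lemma}
\begin{proof}
Suppose that $|Q(s,B(s))|\le\eta^{8/5}$ on $[0,1]$. By (a) we have $|B|\le R$, and on $[0,1]\times[-R,R]$ the bound (\ref{upper}) is $e^{CN}$.

\emph{Step 1.} Given $s$, take $s'$ as in (b) and put $\Delta B=B(s')-B(s)$. Then $(\Delta B)^2\le N\eta^{8/5}$. Taylor's formula between the two points of the graph gives $|Q_x(s,B(s))\,\Delta B|\le e^{CN}\eta^{8/5}$. Therefore
\begin{equation}\label{norris}
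|Q_x(s,B(s))|\le e^{CN}\eta^{2/5},\qquad 0\le s\le1 .
\end{equation}

\emph{Step 2.} Let $M$ be a positive integer and $\psi(s)=(4s(1-s))^M$. Put $h_0=-\psi g_1$, $h_1=\psi g_0$, and
\[
z(s,x)=\sum_{i=0,1}\ \sum_{k\ge0}2^kh_i^{(k)}(s)\frac{x^{2k+i}}{(2k+i)!}.
\]
Use Cauchy's estimates on discs of radius $1/16$, together with $2^kk!/(2k)!\le1/k!$. They show that the series may be differentiated termwise, and that on $[0,1]\times[-R,R]$
\[
|z|+|z_x|\le e^{CN+16x^2}\max_{|s'-s|\le1/16}|\psi(s')| ,
\]
where $s'$ is complex. Consequently, with $C$ independent of $M$,
\begin{equation}\label{z}
|z|+|z_x|\le e^{CN}2^M\quad\text{on }[0,1]\times[-R,R],\qquad |z(1,x)|\le e^{CN}3^{-M}\quad\text{for }|x|\le R .
\end{equation}
We have $z_s=\frac12z_{xx}$, $z(\cdot,0)=h_0$ and $z_x(\cdot,0)=h_1$. So the form
\[
\omega=zQ\,dx+\tfrac12(z_xQ-zQ_x)\,ds
\]
is closed, and on the line $x=0$ it equals $\frac12\psi\,(g_0^2+g_1^2)\,ds$.

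\emph{Step 3.} Let $s_i=i\eta$. We integrate $\omega$ along a staircase from $(0,0)$ to $(1,B(1))$. It goes from $(s_i,B(s_i))$ to $(s_i,B(s_{i+1}))$, and then to $(s_{i+1},B(s_{i+1}))$.

A segment of the first kind has length at most $R\eta^{2/5}$. On it $|Q|\le e^{CN}\eta^{4/5}$, by (\ref{norris}) and Taylor's formula. A segment of the second kind has length $\eta$, and on it $|Q|+|Q_x|\le e^{CN}\eta^{2/5}$. There are $1/\eta$ segments of each kind, so by (\ref{z}) the staircase contributes at most $e^{CN}2^M\eta^{1/5}$. The segment from $(1,B(1))$ to $(1,0)$ contributes at most $e^{CN}3^{-M}$. Since $\omega$ is closed,
\[
\frac12\int_0^1\psi\,(g_0^2+g_1^2)\,ds\le e^{CN}\big(2^M\eta^{1/5}+3^{-M}\big).
\]
On $[\frac14,\frac34]$ we have $\psi\ge(3/4)^M$. Lemma \ref{lem line} now gives
\[
1\le e^{CN}\big((8/3)^M\eta^{1/5}+(4/9)^M\big),
\]
with $C$ independent of $M$ and $\eta$. Take $M$ to be a large fixed multiple of $N$. The inequality then fails for $\eta\le e^{-C_1N}$, if $C_1$ is large enough.
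\end{proof}

Now let $B$ be a Brownian motion on $[0,1]$, and let $m:[0,1]\to[1,2]$ be a deterministic function with Lipschitz constant at most one. Let $F$ be the transform of $(1,B,m)$, and define $G\in\re^n$ by
\begin{equation}\label{G}
G_j=R^{j-1}\,\frac{F(u)}{u}\,[u_1,\dots,u_j].
\end{equation}
This is an invertible linear function of $(F(u_1),\dots,F(u_n))$. We write $d_{TV}$ for the largest difference between the probabilities that two laws give to a set.

\begin{lemma}\label{lem tv}
There are absolute constants $C_2,c_2>0$ such that, for every Borel function $v:\re\to\re^n$ with $|v|\le e^{-C_2N}$,
\[
d_{TV}\Big(\mathrm{Law}\big(B(1),G\big),\ \mathrm{Law}\big(B(1),G+v(B(1))\big)\Big)\le C_2e^{-c_2N}.
\]
\end{lemma}
\begin{proof}
Condition on $B(1)=y$. We use the Malliavin derivative $D$ of the Brownian bridge, on the space $\mathcal H=H_0^1(0,1)$, and its adjoint $D^*$; see \cite{Nua} Nualart (2006). Since $\partial_x e(u;s,x)=u\,e(u;s,x)$,
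\[
\langle DG_j,h\rangle=\int_0^1h\,Q_j(s,B(s))\,m\,ds,\qquad
D^2G_j(h,h')=\int_0^1hh'\,\partial_xQ_j(s,B(s))\,m\,ds .
\]
The embedding of $\mathcal H$ in $L^2(0,1)$ is Hilbert--Schmidt. So by (\ref{upper}), $\|DG_j\|_{\mathcal H}$ and $\|D^2G_j\|_{\mathcal H\otimes\mathcal H}$ are at most $\exp\{CN+2R\max|B|\}$. If $|y|\le R$, their conditional moments of order at most eight are at most $e^{CN}$.

\emph{Step 1: the Malliavin matrix.} Let $\Gamma=(\langle DG_i,DG_j\rangle)$. Take $1/\eta=\lceil e^{C_3N}\rceil$, where $C_3\ge C_1\vee1$ is a large absolute constant. We claim that $\Gamma\ge\eta^{20}I$ whenever $B$ is rough.

If not, there is a unit vector $a$ such that $|\int h\,Q(s,B(s))\,m\,ds|\le\eta^{10}\|h\|_{\mathcal H}$ for all $h\in\mathcal H$. Let $h$ be any tent function in $[0,1]$ of half-width $\eta^5$ and integral one. Then $\|h\|_{\mathcal H}=\sqrt2\,\eta^{-15/2}$. By (a) and (\ref{upper}), the function $s\mapsto Q(s,B(s))m(s)$ is $\frac25$-H\"older with constant $e^{CN}$. Hence
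\[
\max_s|Q(s,B(s))|\le\sqrt2\,\eta^{5/2}+e^{CN}\eta^2\le\eta^{8/5}
\]
if $C_3$ is large. This contradicts Lemma \ref{lem graph}.

\emph{Step 2: roughness is likely.} By Fernique's theorem, (a) fails with unconditional probability at most $Ce^{-cN}$. If (b) fails, then $B$ oscillates by at most $2\eta^{6/5}$ on one of the intervals $[i\eta^2,(i+1)\eta^2]$. The Brownian small-ball estimate bounds the probability of this by $C\eta^{-2}\exp\{-c\eta^{-2/5}\}\le C\eta$. So $B$ is rough with probability at least $1-Ce^{-cN}$.

\emph{Step 3: integration by parts.} Let $|y|\le R$, $v=v(y)$ and $\kappa=\eta^{20}/2$. Put $\chi=1\wedge(\lambda_{\min}(\Gamma)/\kappa-1)^+$, so that $\chi=1$ on rough paths. The matrix $\chi\Gamma^{-1}$, taken to be zero where $\chi=0$, has norm at most $1/\kappa$. It is a Lipschitz function of $\Gamma$ with constant $2/\kappa^2$. Define
\[
V=\sum_j(\chi\Gamma^{-1}v)_j\,DG_j .
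\]
Then $\langle DG_j,V\rangle=\chi v_j$. The chain rule for Lipschitz functions and the bound $\|D^*V\|_{L^2}\le\|V\|_{\mathbb D^{1,2}}$ (\cite{Nua}, Propositions 1.2.4 and 1.3.1) give $\|D^*V\|_{L^2}\le e^{CN}|v|$.

Write $\E_y$ and $\prob_y$ for the conditional law. For $f\in C_b^1(\re^n)$ with $|f|\le1$,
\[
\frac{d}{dr}\E_y[\chi f(G+rv)]=\E_y\langle D[f(G+rv)],V\rangle=\E_y[f(G+rv)\,D^*V].
\]
Hence
\[
|\E_yf(G+v)-\E_yf(G)|\le2\,\prob_y(B\text{ is not rough})+e^{CN}|v| .
\]
This also holds for $|y|>R$, since no path is then rough. Take the supremum over $f$, integrate over $y$, and use Step 2.
\end{proof}

\subsection{Forgetting the path}\label{sec 33}

In this subsection $\beta\equiv1$, condition (\ref{M}) fails, and we work under $\prob^0$. The set $\Theta$ is then locally finite and does not contain $0$. Define
\[
\Theta_k=\Theta\cap[-2^k,2^k],\qquad N_k=\#\Theta_k+\lceil2^{3k/2}\rceil,\qquad \delta_k=4^{-k}N_k .
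\]
A level $u$ contributes at most $\frac43\min(1,u^{-2})$ to $\sum_{k\ge0}4^{-k}\#\Theta_k$. Therefore
\begin{equation}\label{summable}
\sum_k\delta_k<\infty .
\end{equation}
With the constants of Lemma \ref{lem tv}, put
\[
K=32(C_2+5),\qquad \Delta_k=(K+1)\delta_k,\qquad p_k=C_2e^{-c_2N_k}.
\]
For $y\in C_0[0,r]$, let $\varphi_y$ be the entire function $\Phi(r;\cdot)$ computed from $y$. Two paths $y,y'$ on $[0,r]$ are \emph{$k$-matched} if $y(r)=y'(r)$ and $\varphi_y=\varphi_{y'}$ on $\Theta_k$. The next lemma improves a match by one stage in time $\Delta_k$. By (\ref{summable}), all the stages fit into a finite time.

\begin{lemma}\label{lem stage}
For every $H>0$ there are an index $k_0$ and numbers $\varepsilon_k>0$ with the following property. Let $k\ge k_0$ and $r+\Delta_k\le T$, and let $y,y'\in C_0[0,r]$ be bounded by $H$. Suppose that either

\smallskip
\noindent(i) $y$ and $y'$ are $(k-1)$-matched, or

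\noindent(ii) $y(r)=y'(r)$ and $\|y-y'\|_\infty\le\varepsilon_k$.

\smallskip
\noindent Then their Brownian continuations $Y,Y'$ to $[0,r+\Delta_k]$ can be coupled so that, outside an event of probability $p_k$, they are $k$-matched or one of them leaves $[-H,H]$.
\end{lemma}
\begin{proof}
Drop the index from $N_k,\delta_k,\Delta_k$. Put $\ell=2^k$ and $\Theta_k=\{u_1,\dots,u_n\}$, which is nonempty for large $k$. Let $\Xi$ denote the increments of $Y$ on $[r,r+K\delta]$. We describe the remaining increments by the Brownian motion
\[
B(s)=\delta^{-1/2}\big(Y(r+\Delta)-Y(r+\Delta-\delta s)\big),\qquad 0\le s\le1 .
\]
Use the notation of Section \ref{sec 32} with the nodes $u_j\sqrt\delta$ and the weight $m(s)=e^{\lambda\delta s}$. The nodes lie in $[-R,R]$ because $\ell\sqrt\delta=R$. The weight is admissible once $\lambda\delta\le1/2$.

By (\ref{flow}), $\Phi(r+\Delta;u)$ is the sum of $\lambda\delta F(u\sqrt\delta)$ and a term that depends on $B$ only through $B(1)$. Mark the objects built from $Y'$ with a prime. If $\Xi'=\Xi$ and $B'(1)=B(1)$, then
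\[
\Phi(r+\Delta;u)-\Phi'(r+\Delta;u)=\lambda\delta\,(F-F')(u\sqrt\delta)+f(u),
\]
where
\[
f(u)=(\varphi_y-\varphi_{y'})(u)\,e^{\lambda\Delta}e(u;\Delta,x),\qquad x=Y(r+\Delta)-Y(r).
\]
In that case, by (\ref{G}), the continuations are $k$-matched exactly when $G'=G+v$, with
\[
v_j=\lambda^{-1}\delta^{-3/2}\,\ell^{j-1}\,\frac{f(u)}{u}\,[u_1,\dots,u_j].
\]
We claim that $|v|\le e^{-C_2N}$ whenever $|x|\le2H$. In case (ii) this holds for small $\varepsilon_k$, because $\Theta_k$ is finite and $\varphi_y(u)$ is uniformly continuous in $y$ on bounded sets.

In case (i), $f$ vanishes at all nodes with $|u_i|\le\ell/2$. Let $\mathcal C_\pm$ be circles with centres $\pm3\ell/4$ and radii $r_\pm\in(\ell/4,\ell/3)$. They enclose all the other nodes and do not enclose $0$. If they pass through no node, the residue theorem gives
\[
\frac{f(u)}{u}\,[u_1,\dots,u_j]=\frac1{2\pi i}\oint_{\mathcal C_+\cup\,\mathcal C_-}\frac{f(z)\,dz}{z\prod_{l\le j}(z-u_l)} .
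\]
On $\mathcal C_\pm$ we have $|z-u_l|\ge\big|r_\pm-|u_l\mp3\ell/4|\big|$. By Chebyshev's theorem, a monic polynomial of degree $j$ reaches modulus $2(\ell/48)^j$ on an interval of length $\ell/12$. So for each $j$ the radii can be chosen to make $\prod_{l\le j}|z-u_l|\ge(\ell/48)^j$ on both circles.

On these circles $\ell/3\le|z|\le2\ell$ and $\real z^2\ge\ell^2/16$. Hence $|\varphi_y(z)|$ and $|\varphi_{y'}(z)|$ are at most $e^{\lambda T+4H\ell}$. Since $\ell^2\Delta\ge KN$,
\[
|f(z)|\le2\exp\{2\lambda T+8H\ell-KN/32\}.
\]
It follows that $|v_j|\le4\lambda^{-1}\delta^{-3/2}48^N\exp\{2\lambda T+8H\ell-KN/32\}$. Now $\delta^{-1}\le N$, $\ell\le N^{2/3}$ and $48<e^4$. So $|v|\le e^{5N-KN/32}=e^{-C_2N}$ for all large $k$, as claimed.

If $|x|>2H$, then $Y$ leaves $[-H,H]$, and we redefine $v$ to be $0$. Now $v$ is a function of $(\Xi,B(1))$ bounded by $e^{-C_2N}$. Apply Lemma \ref{lem tv} conditionally on $\Xi$. The laws of $(\Xi,B(1),G+v)$ and $(\Xi',B'(1),G')$ are then within $p_k$ of each other. Take a maximal coupling of these two triples, and extend it to the two continuations using their conditional laws.
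\end{proof}

For $0<s<t\le T$ and $y\in C_0[0,s]$, let $\mathcal K(y)$ be the law of $\big(Y(t),\Phi(t;\cdot)|_\Theta\big)$ when $y$ is continued by a Brownian motion. Under (\ref{M}), Theorem \ref{thm recall} shows that these laws are mutually singular for different $y$. The opposite happens when (\ref{M}) fails.

\begin{theorem}\label{thm forget}
Suppose that $\beta\equiv1$ and $\sum_{u\in\Theta}(1+u^2)^{-1}<\infty$. Let $0<s<t\le T$.

\noindent(i) The map $y\mapsto\mathcal K(y)$ is continuous from the uniform norm to total variation.

\noindent(ii) Under both $\prob^0$ and $\prob$, the conditional law of $Y|_{[0,s]}$ given $(Y(t),\Pi(t))$ is almost surely absolutely continuous with respect to Wiener measure.
\end{theorem}
\begin{proof}
(i) Fix $y_0\in C_0[0,s]$ and $\varepsilon>0$. For a path $y$ on $[0,r]$ with $r\le t$, let $q(y)$ be the probability that its continuation to $[0,t]$ is not bounded by $H$. This is a martingale along the continuation, and $q(y)=1$ if $y$ itself is not bounded by $H$. Choose $H$ so that $q(y)\le\varepsilon$ whenever $\|y-y_0\|_\infty\le1$. Then choose $k\ge k_0$ with
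\[
\sum_{i\ge k}\Delta_i\le\frac{t-s}{2},\qquad\sum_{i\ge k}p_i\le\varepsilon .
\]
Put $t_{k-1}=(s+t)/2$ and $t_i=t_{i-1}+\Delta_i$ for $i\ge k$.

Let $n\ge k$, and let $g$ be a $[0,1]$-valued Borel function of $Y(t)$ and $\Phi(t;\cdot)|_{\Theta_n}$. Write $\bar g(y)$ for its expectation when $y$ is continued to time $t$. We claim that, for $k\le i\le n$ and $i$-matched paths on $[0,t_i]$,
\begin{equation}\label{induct}
|\bar g(y)-\bar g(y')|\le\sum_{j>i}p_j+q(y)+q(y').
\end{equation}
For $i=n$ the left side vanishes, by (\ref{flow}). The inequality is also trivial for any pair of which one member is not bounded by $H$. To pass from $i$ to $i-1$, couple the continuations as in Lemma \ref{lem stage}(i). Then (\ref{induct}) holds for the continuations outside an event of probability $p_i$, and we take expectations. This proves the claim.

The same step with Lemma \ref{lem stage}(ii) gives (\ref{induct}) with $i=k-1$, for paths on $[0,t_{k-1}]$ that have the same endpoint and are within $\varepsilon_k$ of each other.

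Now let $y\in C_0[0,s]$ satisfy $\|y-y_0\|_\infty\le1\wedge\varepsilon_k$. Suppose also that $|y(s)-y_0(s)|$ is small enough, in terms of $\varepsilon$ and $t-s$. By the Cameron--Martin theorem, the continuations can be coupled so that, outside an event of probability $\varepsilon$, their difference decreases linearly to zero on $[s,t_{k-1}]$. It follows that $|\bar g(y)-\bar g(y_0)|\le4\varepsilon$. The neighbourhood of $y_0$ does not depend on $n$ or $g$. The cylinder sets form an algebra that generates the product $\sigma$-field, so $d_{TV}(\mathcal K(y),\mathcal K(y_0))\le4\varepsilon$.

(ii) Let $(y_j)_{j\ge1}$ be dense in $C_0[0,s]$. By (i), every $\mathcal K(y)$ is absolutely continuous with respect to $\bar{\mathcal K}=\sum_j2^{-j}\mathcal K(y_j)$. So the joint law of $Y|_{[0,s]}$ and $(Y(t),\Phi(t;\cdot)|_\Theta)$ has a density with respect to the product of Wiener measure and $\bar{\mathcal K}$. This remains true under $\prob$, which is equivalent to $\prob^0$. The Bayes formula gives the assertion.
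\end{proof}

Since Wiener measure has no atoms, the two theorems give an exact criterion.

\begin{corollary}
Let $\beta\equiv1$ and $t\in(0,T]$. Then $\Pi(t)$ determines the path if and only if (\ref{M}) holds. The same is true of the pair $(Y(t),\Pi(t))$.
\end{corollary}

\section{Geometric Brownian motion with drift uncertainty}\label{sec gbm}

The posterior serves for every reward function, so one might hope that a single decision problem needs less. We show that this is false for the problem of the introduction. Section \ref{sec 41} sets up the problem, and Section \ref{sec 42} identifies its minimal statistic.

\subsection{Setting the problem}\label{sec 41}

Let $\beta\equiv1$ and $X(t)=x_0\exp\{(\mu_0-\sigma^2/2)t+\sigma Y(t)\}$, with constants $x_0,\mu_0,\sigma>0$. Under $\prob$,
\[
dX(t)=X(t)\big((\mu_0+\sigma\theta(t))\,dt+\sigma\,dW(t)\big).
\]
Suppose that $\Theta$ is compact and that $\mu_0+\sigma u<0$ for all $u\in\Theta$. The investor maximizes $\E[X(\tau)]$ over $\F$-stopping times $\tau\le T$. By the Bayes rule,
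\[
\E[X(\tau)]=x_0+\E^0\int_0^\tau e^{-\lambda s}X(s)\Big(\mu_0+\int(\mu_0+\sigma u)\Phi(s;u)\,\nu(du)\Big)ds .
\]
Let $\tilde\prob$ have density $e(\sigma;T,Y(T))$ with respect to $\prob^0$. The problem is then to maximize
\begin{equation}\label{stop}
\tilde\E\int_0^\tau e^{\kappa s}\,(1-J(s))\,ds,\qquad J(s):=\int c(u)\Phi(s;u)\,\nu(du),
\end{equation}
with $\kappa=\mu_0-\lambda$ and $c(u)=-1-\sigma u/\mu_0$.

Quickest detection has the same form. For $c_0>0$ and $c\equiv c_0/\lambda$,
\[
\prob(\tau<\rho)+c_0\,\E(\tau-\rho)^+=1-\lambda\,\E^0\int_0^\tau e^{-\lambda s}(1-J(s))\,ds .
\]
In this problem positive changes are reduced to negative ones by reflecting $Y$. The following assumption covers both problems.

\begin{assumption}\label{ass 2}
We have $\beta\equiv1$, and $\Theta$ is a compact subset of $(-\infty,0)$. The function $c$ is continuous and strictly positive on $\Theta$, and $\kappa\in\re$. Under $\tilde\prob$, the process $Y$ is a Brownian motion with constant drift.
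\end{assumption}

Let $\varphi\ge0$ be continuous on $\Theta$. Write $\Phi^\varphi(r;\cdot)$ for the right side of (\ref{flow}) with $\Phi(t;\cdot)$ replaced by $\varphi$. It is a continuous functional of the future increments $w(r)=Y(t+r)-Y(t)$. Define $J^\varphi(r)$ accordingly, and put
\[
V(t,\varphi)=\sup_{\tau\le T-t}\tilde\E\int_0^\tau e^{\kappa r}(1-J^\varphi(r))\,dr\ \ge0 .
\]
The function $V$ is nonincreasing in $\varphi$. It is Lipschitz in $\varphi$ for the uniform norm, and locally Lipschitz in $t$. If $t<T$ and $\int c\varphi\,d\nu<1$, then $V(t,\varphi)>0$, since one may continue for a short time while $J^\varphi<1$.

We use the standard description of optimal rules (\cite{PS} Peskir and Shiryaev (2006), Chapter I). The Snell envelope of (\ref{stop}) is
\[
\int_0^se^{\kappa r}(1-J(r))\,dr+e^{\kappa s}V(s,\Phi(s)).
\]
A stopping time $\tau$ is optimal if and only if this process is a martingale up to $\tau$ and $V(\tau,\Phi(\tau))=0$. The smallest optimal time is
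\[
\tau^*=\inf\{s\ge0:V(s,\Phi(s))=0\}.
\]
The same description applies from any initial condition $(t,\varphi)$.

\subsection{The minimal statistic}\label{sec 42}

The stopping region is not known explicitly. However, near maturity it is governed by the level $J=1$, and that is enough to tell any two states apart. In the next two lemmas Assumption \ref{ass 2} holds, $t<T$ and $h=T-t$.

\begin{lemma}\label{lem maturity}
If $\tau$ is optimal for $(t,\varphi)$, then $\tau<h$ almost surely on $\{J^\varphi(h)>1\}$.
\end{lemma}
\begin{proof}
Write $J=J^\varphi$, and suppose the claim is false. By continuity there is $a>0$ such that, for all $s<h$ close to $h$, the event $E=\{\tau>s,\ J(s)\ge1+a\}$ has positive probability. Let $\zeta$ be the first time after $s$ at which $J=1+a/2$. Put $I=\tilde\E[(\tau\wedge\zeta-s)\mathbf 1_E]$, which is strictly positive.

We have $d\Phi^\varphi=\lambda(1+\Phi^\varphi)\,dr+u\Phi^\varphi\,dw$. So $\log J$ has bounded drift and diffusion coefficients as long as $J\ge1$. On $E\cap\{\zeta<\tau\}$, it falls by at least $\log\frac{1+a}{1+a/2}$ between $s$ and $\tau\wedge\zeta$. It\^o's isometry and Chebyshev's inequality give $\tilde\prob(E\cap\{\zeta<\tau\})\le C_aI$, with $C_a$ independent of $s$. Since $1-J\le1$,
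\[
\tilde\E\Big[\mathbf 1_E\int_s^\tau e^{\kappa r}(1-J(r))\,dr\Big]\le\Big(-\frac a2e^{-|\kappa|T}+(h-s)e^{|\kappa|T}C_a\Big)I .
\]
This is negative for $s$ close to $h$. Stopping at time $s$ on $E$ would then improve on $\tau$.
\end{proof}

\begin{lemma}\label{lem separate}
Let $\varphi\ne\varphi'$ satisfy $V(t,\varphi)>0$ and $V(t,\varphi')>0$. Then no stopping time of $w$ is optimal for both $(t,\varphi)$ and $(t,\varphi')$.
\end{lemma}
\begin{proof}
By (\ref{flow}), $J^{\varphi'}(h)-J^\varphi(h)=\Psi(w(h))$, where
\[
\Psi(x)=e^{\lambda h}\int c(u)\,(\varphi'-\varphi)(u)\,e(u;h,x)\,\nu(du).
\]
This is the Laplace transform of a nonzero signed measure with compact support. Its zeros are therefore isolated. We construct a path that rises steadily and then falls just before maturity.

Let $u_0=\min_\Theta|u|>0$. Along the path $w(r)=vr$, with $v>0$,
\begin{equation}\label{rise}
\Phi^\varphi(r;u)\le\varphi(u)e^{(\lambda-u_0v)r}+\frac{\lambda e^{\lambda h}}{u_0v},\qquad 0\le r\le h,
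\end{equation}
and likewise for $\varphi'$. Since $V$ is continuous and monotone, there is $r_0\in(0,h)$ such that, for all large $v$ and for both initial states,
\begin{equation}\label{safe}
V(t+r,\Phi(r))>0\ \text{ on }[0,r_0],\qquad J(r)\le\tfrac12\ \text{ on }[r_0,h].
\end{equation}
An instantaneous fall of size $z$ at time $h$ would turn $J^\varphi(h)$ into
\[
j_v(z)=\int c(u)\,\Phi^\varphi(h;u)\,e^{|u|z}\,\nu(du).
\]
The corresponding function for $\varphi'$ is $j'_v(z)=j_v(z)+\Psi(vh-z)$. Both increase strictly in $z$, from a value at most $\frac12$ at $z=0$ to infinity.

Let $z(v)>0$ solve $j_v(z(v))=1$. It is continuous in $v$. The integral term in (\ref{flow}) shows that $\Phi^\varphi(h;u)$ is at least a constant times $1/v$, uniformly on $\Theta$. Hence $z(v)=O(\log v)$, and $vh-z(v)$ tends continuously to infinity. We can therefore fix a large $v$ with $\Psi(vh-z(v))\ne0$. For a suitable $z>0$ near $z(v)$, one of $j_v(z)$ and $j_v'(z)$ is below $1$ and the other is above $1$. Exchanging the two states if necessary, assume $j_v(z)<1<j_v'(z)$.

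Replace the instantaneous fall by a linear descent on $[h-\epsilon,h]$, from $v(h-\epsilon)$ to $vh-z$. On this interval (\ref{flow}) gives $J^\varphi(r)=j_v(vh-w(r))+o(1)$, uniformly as $\epsilon\to0$, and similarly for $\varphi'$. By (\ref{safe}) and the monotonicity of $j_v$, for small $\epsilon$ the resulting path satisfies
\[
V(t+r,\Phi^\varphi(r))>0\ \text{ on }[0,r_0],\qquad J^\varphi<1\ \text{ on }[r_0,h],\qquad J^{\varphi'}(h)>1 .
\]
These strict inequalities persist on a uniform neighbourhood of the path, which has positive probability. There $V(t+r,\Phi^\varphi(r))>0$ for all $r<h$, so a rule optimal for $\varphi$ almost surely waits until $h$. By Lemma \ref{lem maturity}, a rule optimal for $\varphi'$ almost surely stops before $h$.
\end{proof}

Say that a stopping time $\tau$ \emph{can be run from} a statistic $\xi$ at time $t$ if, for some Borel function $g$,
\[
\tau=g\big(\xi,\,(Y(t+r)-Y(t))_{0\le r\le T-t}\big)\qquad\text{almost surely on }\{\tau^*>t\}.
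\]
The investor keeps $\xi$, discards the rest of the past, and observes all future returns. The statistic may include the current price. The event $\{\tau^*>t\}$ has positive probability, by (\ref{rise}) with $\varphi=0$. By (\ref{flow}), $\tau^*$ can be run from $\Pi(t)$.

\begin{theorem}\label{thm sell}
Suppose that Assumption \ref{ass 2} holds and $0<t<T$. If some optimal stopping time for (\ref{stop}) can be run from a statistic $\xi$ at time $t$, then $\Pi(t)$ is almost surely a Borel function of $\xi$ on $\{\tau^*>t\}$. If $\Theta$ is infinite, then the whole path $Y|_{[0,t]}$ is almost surely a Borel function of $\xi$ on that event.
\end{theorem}
\begin{proof}
Work on the canonical path space, with Borel versions of $\xi$ and of the optimal time $\tau$. On $\{\tau^*>t\}$ we have $\tau>t$. The martingale property of the stopped Snell envelope gives there
\[
\tilde\E\Big[\int_t^\tau e^{\kappa(s-t)}(1-J(s))\,ds\ \Big|\ \F(t)\Big]=V(t,\Phi(t))>0 .
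\]
So there is a Borel set $E$ of histories, of full measure in $\{\tau^*>t\}$, with the following property. For $y\in E$ we have $V(t,\varphi_y)>0$, and $g(\xi(y),\cdot)-t$ agrees almost surely with a stopping time that is optimal for $(t,\varphi_y)$.

If $y,y'\in E$ and $\xi(y)=\xi(y')$, Lemma \ref{lem separate} forces $\varphi_y=\varphi_{y'}$ on $\Theta$. Thus on $E$ the odds are a function of $\xi$. By Lusin's separation theorem, this function can be taken to be Borel (see \cite{Kec}). An infinite compact set $\Theta$ satisfies (\ref{M}), so the last assertion follows from Theorem \ref{thm recall}.
\end{proof}

With $m$ levels, the $m$ odds therefore form a minimal statistic for this one problem. With infinitely many levels, the only statistics from which it can be solved exactly are encodings of the entire price history.

\section{Discussions}\label{sec disc}

Section \ref{sec 51} extends the recovery of the path to two related models. Section \ref{sec 52} describes the limits of the results.

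\subsection{Repeated changes and several dimensions}\label{sec 51}

Let $\beta\equiv1$, and let $\Theta$ be bounded and infinite. Suppose that $\theta$ starts at $0$ and is redrawn from $\nu$ at every jump of an independent Poisson process of rate $\lambda$. Conditioning on the time of the last change, the odds against no change become
\[
\Phi(t;u)=\int_0^t\lambda\Big(1+\int\Phi(s;u')\,\nu(du')\Big)\,e\big(u;t-s,Y(t)-Y(s)\big)\,ds .
\]
This is again the transform of a weighted arc, with $B(r)=Y(t)-Y(t-r)$. The weight now depends on the path, which Lemmas \ref{lem muntz} and \ref{lem lens} allow. So the posterior of the current level determines the path, however many changes have taken place.

Return to a single change, and let $Y$ and $U$ take values in $\re^d$, with $dY=\theta\,dt+dW$. Suppose that the support of $\nu$ has nonempty interior. The odds are entire on $\mathbb C^d$, so the posterior determines them everywhere. Their restriction to the $i$-th axis is the scalar transform built from the $i$-th coordinate of $Y$. By Lemma \ref{lem lens}, the posterior again determines the path.

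\subsection{Scope of the results}\label{sec 52}

Theorem \ref{thm forget} is proved only for a constant signal-to-noise ratio. Theorem \ref{thm sell} uses the finite horizon, and it uses the common sign of the changes to keep the state in the continuation region until maturity. We have not settled the corresponding questions for a state-dependent ratio, an infinite horizon or changes of both signs. Drifts that depend nonlinearly on the parameter are also not covered.

Finally, the theorems concern exact sufficiency. The recovery of the path rests on analytic continuation, and we claim no stability for it. Nothing here prevents a prior with finitely many levels, treated as in \cite{AKL}, from giving nearly optimal decisions. The results show that, in the setting of Theorem \ref{thm sell} with infinitely many levels, an exactly optimal rule can discard no part of the data.

\end{document}
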